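# A Cube Root Law for Protection Level Policies in Dynamic Capacity Allocation with Two Priority Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Protection level policies for booking jobs on future days have been observed to come within a few percent of the perfect hindsight cost. We determine what can be guaranteed. We consider two priority levels with independent, stationary arrivals and linear holding costs whose rates differ by a factor $\phi$. With divisible jobs and an unlimited booking horizon, the worst case ratio of the optimal average cost to the perfect hindsight cost has order exactly $\phi^{1/3}$. Protection levels computed from the means and variances of the arrivals attain this order. In the same setting, never protecting capacity from the highest priority jobs can cost a factor of order $\phi^{1/3}/(\ln\phi)^{2/3}$ relative to another protection level policy. With a finite booking horizon and rejection penalties, all protection level policies can be suboptimal by a factor arbitrarily close to $\phi$, even when they are retuned every day.

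---

A clinic or a plant that gives each arriving job a firm processing day has to decide how much room to leave for urgent work. If it leaves too little, then urgent jobs wait behind earlier promises. If it leaves too much, then capacity expires while other jobs are waiting. Protection levels settle this tradeoff by specifying, for each priority level and lead time, an amount of capacity that may not be booked.

Erdelyi and Topaloglu (2008) compute protection levels by stochastic approximation and prove convergence to Kuhn-Tucker points. Their evidence on the quality of the resulting policies is computational. With periodic retuning, the cost is within 4.08% of the perfect hindsight lower bound in every test problem, and the protection levels for the highest priority jobs are always zero. In this paper, we ask how far these observations can be turned into guarantees. We work with two priority levels and linear holding costs, and we let $\phi$ be the ratio of the two holding cost rates.

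Several papers address related questions. Gerchak, Gupta and Henig (1996) show that protection levels need not be optimal with two priority levels, although the losses in their experiments are small. Kapuscinski and Tayur (2007) characterize the optimal policy for quoting reliable due dates to two classes. Truong (2015) shows that early commitment costs nothing in a model with overtime where only one class waits. Wang and Truong (2018) obtain a constant competitive ratio for multiple priority levels when jobs stay on a waiting list and overtime is available. Wang, Truong and Bank (2018) and Stein, Truong and Wang (2020) give constant factor guarantees for advance booking, but they maximize rewards, and such guarantees do not bound cost ratios.

The closest lower bound that we know is due to Eden, Feldman, Fiat and Taub (2018). They show that commitment on arrival loses a factor that is logarithmic in the largest weight, for adversarial arrivals and completion times measured from time zero. Spencer, Sudan and Xu (2014) show that future information has unbounded value in heavy traffic for a different problem, admission control to a single queue. We are not aware of earlier matching bounds for the holding costs of multi-priority booking.

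We make the following contributions. All of them concern long run average costs under arrivals that are independent across days and priority levels and identically distributed over time. The first three use an unlimited booking horizon. 1) We construct instances where every policy costs at least a constant times $\phi^{1/3}$ times the perfect hindsight cost. 2) We match this bound with explicit protection levels, for divisible jobs and all stable instances with finite variances. 3) We show that setting the protection levels of the highest priority jobs to zero can lose a factor of order $\phi^{1/3}/(\ln\phi)^{2/3}$ against other protection levels. By the second result, the exponent $1/3$ cannot be increased. 4) With a finite booking horizon and rejections, we show that the whole class of protection level policies can lose a factor arbitrarily close to $\phi$ against the optimal policy.

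Section 1 formulates the problem and Section 2 evaluates the perfect hindsight cost. Sections 3 to 6 establish the four results in order. Section 7 concludes. The appendices prove the supporting lemmas.

## 1 PROBLEM FORMULATION AND PROTECTION LEVEL POLICIES

The daily capacity is $c>0$ and the system starts empty. At the beginning of day $t$, we observe $d_{it}\ge 0$ new priority $i$ jobs for $i=1,2$. These random variables are mutually independent, and $d_{it}$ has a distribution that does not depend on $t$, with mean $\mu_i$ and finite variance $\sigma_i^2$. We let
$$d_t=d_{1t}+d_{2t},\qquad \mu=\mu_1+\mu_2,\qquad \sigma^2=\sigma_1^2+\sigma_2^2,\qquad \eta=c-\mu,$$
and assume that $\eta>0$.

A policy books each job irrevocably on arrival, without knowing the future arrivals. The $s$th day of the booking horizon on day $t$ is day $t+s-1$. Booking a job there costs $\phi s$ for priority 1 and $s$ for priority 2, where $\phi\ge1$. We let this cost accrue day by day while the job is in the system. Unless stated otherwise, the booking horizon is unlimited and there are no rejections.

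Let $x_{st}$ be the free capacity on the $s$th day of the booking horizon at the beginning of day $t$. Following Erdelyi and Topaloglu (2008), the policy with protection levels $\lambda_{is}\in[0,c]$ books
$$u_{is}=\min\Big\{d_{it}-\sum_{r<s}u_{ir},\ \Big[x_{st}-\sum_{j<i}u_{js}-\lambda_{is}\Big]^+\Big\}\tag{1}$$
priority $i$ jobs on that day. Equivalently, it books all priority 1 jobs and then all priority 2 jobs, each as early as its protection levels permit. A job that (1) fails to book stays in the system forever.

Jobs are divisible, as in the smoothed problem of Erdelyi and Topaloglu (2008). Our examples have integer data and the policies that perform well in them book whole jobs. Therefore, only the upper bound in Section 4 needs divisibility.

At the end of day $t$, we let $Q_t$ be the number of priority 1 jobs in the system, $W_t$ be the total number of jobs in the system and $I_t$ be the capacity that expired unused on that day. For nonnegative random variables $\{X_t\}$, we write
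$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{X_t\}.$$
This operator is subadditive and is not affected by a fixed shift of time. The average cost of a policy is
$$J=\phi\mu_1+\mu_2+\langle(\phi-1)Q+W\rangle,$$
so that $J\ge\phi\langle Q\rangle$ and $J\geq\langle W\rangle$. Lemma 6 in Appendix A shows that $\langle I\rangle=\eta$ whenever $J<\infty$. We use $C$ for absolute constants whose values may change from line to line.

## 2 THE PERFECT HINDSIGHT COST

Define $V_{1t}=[V_{1,t-1}+d_{1t}-c]^+$ and $V_t=[V_{t-1}+d_t-c]^+$, both starting from zero. Every schedule satisfies $Q_t\ge V_{1t}$ and $W_t\ge V_t$. Both inequalities hold as equalities if we process priority 1 jobs first and never idle while jobs are waiting. A planner who knows all arrivals can announce this schedule in advance. Therefore, the perfect hindsight cost is
$$H=(\phi-1)A+B,\qquad\text{where } A=\mu_1+\langle V_1\rangle,\quad B=\mu+\langle V\rangle.$$
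Since $A\le B$, we have $H\ge\max\{\phi A,B\}$.

We use a standard fact about reflected random walks with negative drift and finite variance; see Asmussen (2003, Chapter X). The expectation $\mathbb E\{V_t\}$ increases to the stationary mean $\mathbb E\{V_\infty\}$. The stationary idle capacity $I_\infty$ satisfies $\mathbb E\{I_\infty\}=\eta$ and
$$2\eta\,\mathbb E\{V_\infty\}=\sigma^2+\eta^2-\mathbb E\{I_\infty^2\}.$$
Since $0\le I_\infty\le c$, we have $\eta^2\le\mathbb E\{I_\infty^2\}\le c\eta$. Applying this fact to $V$ and to $V_1$ yields
$$A\ge\max\Big\{\mu_1,\frac{\sigma_1^2}{2(\mu_2+\eta)}\Big\},\qquad \max\Big\{\mu,\frac{\sigma^2}{2\eta}\Big\}\le B\le\mu+\frac{\sigma^2}{2\eta}.\tag{2}$$

## 3 A LOWER BOUND FOR ALL POLICIES

Suppose that priority 2 jobs arrive in infrequent batches. Between two batches, their bookings are fixed, so fluctuations in the priority 1 arrivals create either backlog or idle capacity. A heavily loaded system can afford little idle capacity, and it has to accept the backlog.

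**Proposition 1** *For every $\phi\ge1$, there is an instance with $c=2$ and bounded integer arrivals in which every policy satisfies $J\ge\phi^{1/3}H/2124$.*

**Proof** Let $n=\lfloor\phi^{1/3}\rfloor$ and $m=16n^2$. Let $d_{1t}$ be 0 or 2 with equal probabilities. Let $d_{2t}=2m-n$ with probability $1/(2m)$ and $d_{2t}=0$ otherwise. We have $\eta=1/(32n)$, $\sigma^2\le1+32n^2$ and $A=1$. By (2), $B\le2+16n(1+32n^2)\le530n^3$, so that $H\le531\phi$.

Consider a policy with $J<\infty$ and the window of days $t+1,\dots,t+m$. Let $U$ be the free capacity in the window at the end of day $t$. Let $X$ be the number of priority 1 arrivals in the window, and let $E$ be the event that no priority 2 job arrives in it. We always have $Q_{t+m}\ge[X-U]^+$. Under $E$, at least $[U-X]^+$ units of capacity expire in the window. Therefore,
$$Q_{t+m}+\sum_{v=t+1}^{t+m}I_v\ge\mathbf 1(E)\,|X-U|.\tag{3}$$

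The event $E$ and the random variables $X$ and $U$ are mutually independent, and $\mathbb P\{E\}\ge1/2$. The random variable $X-m$ is a sum of $m$ independent signs. Its median is zero, its second moment is $m$ and its fourth moment is at most $3m^2$. By Hölder's inequality,
$$\mathbb E|X-U|\ge\mathbb E|X-m|\ge\sqrt{m/3}\ge2n.$$
Averaging (3) over time gives $\langle Q\rangle+m\eta\ge n$. Since $m\eta=n/2$, we obtain $J\ge\phi n/2\ge\phi^{4/3}/4$. $\square$

The gap persists with a finite booking horizon of length $S\ge32\phi^{5/3}$ and rejection penalties $\phi S$ and $S$. If $r_t$ jobs are rejected on day $t$, then we add $\sum_{v=t+1}^{t+m}r_v$ to the left side of (3) and use $\langle I\rangle\le\eta+\langle r\rangle$. This gives $\langle Q\rangle+2m\langle r\rangle\ge n/2$, so the cost is at least $\max\{\phi\langle Q\rangle,S\langle r\rangle\}\ge\phi n/4$. The hindsight cost is still at most $H$, because the planner can reject the jobs that its schedule places beyond the horizon.

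## 4 PROTECTION LEVELS THAT ATTAIN THE LOWER BOUND

The *two-step policy* with reserve $\rho$ and release window $K$ uses
$$\lambda_{1s}=0\ \text{ for all } s,\qquad \lambda_{2s}=0\ \text{ for } s\le K,\qquad \lambda_{2s}=\rho\ \text{ for } s>K.$$
Priority 2 jobs are booked at a steady rate on distant days, and they fill any remaining capacity on nearby days. This resembles the base-surge policies in dual sourcing; see Allon and Van Mieghem (2010). The next proposition allows the reserve to exceed $\mu_1$ by much more than the spare capacity $\eta$, as long as enough priority 2 jobs arrive to fill it.

**Proposition 2** *Let $\gamma>0$, $\rho=\mu_1+\gamma\le c$, $\ell\ge\max\{2\rho,2\sigma_1^2/\gamma\}$ and $K=1+\lceil(\ell/\rho)\ln(1+6\gamma/\eta)\rceil$. Assume that*
$$\gamma\le\eta/6\qquad\text{or}\qquad\mathbb E\min\{d_{2t},\ell/2\}\ge4\gamma.\tag{4}$$
*Then the two-step policy satisfies*
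$$\mu_1+\langle Q\rangle\le(K+\tfrac32)\mu_1+\frac{\sigma_1^2}{\gamma},\qquad\langle W\rangle\le\frac{\sigma^2}{\eta}+\ell.\tag{5}$$
*If $\gamma>\mu_2$, then the term $\ell$ in (5) can be replaced by $\sigma^2/(2(\gamma-\mu_2))$.*

**Proof** Define $Y_t=\min\{[Y_{t-1}+d_t-\rho]^+,(K-1)\rho\}$ with $Y_0=0$. Lemmas 8, 9 and 10 in Appendices B and C establish the following statements.

(S.1) The first inequality in (5) holds.

(S.2) If $W_t>0$, then $I_t\le[\rho-Y_{t-1}-d_t]^+$.

(S.3) There is a nonincreasing, 1-Lipschitz function $g$ with $g(0)\le\ell$, $g(x)=g(0)-x$ for $x\le0$ and $g(x)=0$ for $x\ge(K-1)\rho$. It satisfies $\mathbb E\{g(y+d_t-\rho)\}\le g(y)+\eta/2$ for all $y\ge0$.

The shape of $g$ implies that
$$g(Y_{t-1}+d_t-\rho)=g(Y_t)+[\rho-Y_{t-1}-d_t]^+.$$
We let
$$\Psi_t=W_t+g(Y_t)-g(0),\qquad \xi_t=d_t-c+g(Y_{t-1}+d_t-\rho)-g(Y_{t-1}).$$
If $W_t>0$, then (S.2) and the identity $W_t=W_{t-1}+d_t-c+I_t$ give $\Psi_t\le\Psi_{t-1}+\xi_t$. If $W_t=0$, then $\Psi_t\le0$. In both cases, $\Psi_t^+\le[\Psi_{t-1}^++\xi_t]^+$.

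Given the past, $\xi_t$ has mean at most $-\eta/2$ by (S.3). It is a 1-Lipschitz function of $d_t$, so its conditional variance is at most $\sigma^2$. Lemma 7 in Appendix A yields $\langle\Psi^+\rangle\le\sigma^2/\eta$. The second inequality in (5) follows from $W_t\le\Psi_t^++\min\{\ell,Y_t\}$. If $\gamma>\mu_2$, then Lemma 7 also gives $\langle Y\rangle\le\sigma^2/(2(\gamma-\mu_2))$. $\square$

We now choose the parameters. The choice does not depend on $\phi$.

**Proposition 3** *For every instance, there is a two-step policy, determined by $c,\mu_1,\mu_2,\sigma_1,\sigma_2$, such that*
$$\mu_1+\langle Q\rangle\le CA^{2/3}B^{1/3},\qquad\mu+\langle W\rangle\le CB.\tag{6}$$
*This policy satisfies $J\le C\phi^{1/3}H$ for every $\phi\ge1$.*

**Proof** Let $\Gamma_0=\min\{\sigma_1^2/\mu_1,\ \sigma_1\mu_2/\sigma\}$, with $\Gamma_0=0$ when $\sigma_1=0$. We use Proposition 2 with
$$\Gamma=\max\{\eta,\Gamma_0\},\qquad\gamma=\Gamma/6,\qquad\ell=2\sigma_1^2/\gamma+36\rho.$$
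Since $\Gamma_0\le\mu_2$, we have $\rho\le c$.

If $\Gamma=\eta$, then (4) holds. Suppose instead that $\Gamma=\Gamma_0>\eta$. For $b>0$, the Cauchy-Schwarz inequality gives
$$\mathbb E\min\{d_{2t},b\}\ge\mathbb E\Big\{\frac{b\,d_{2t}}{b+d_{2t}}\Big\}\ge\frac{b\mu_2^2}{b\mu_2+\mu_2^2+\sigma_2^2}.$$
Taking $b=\ell/2$, we verify (4) by
$$\frac{4\gamma}{\mathbb E\min\{d_{2t},\ell/2\}}\le\frac{4\gamma}{\mu_2}+\frac{8\gamma}{\ell}+\frac{8\gamma\sigma_2^2}{\ell\mu_2^2}\le\frac23+\frac29+\frac19=1.$$

We have $\mu_1\ell/\rho\le2\sigma_1^2/\gamma+36\mu_1$, $\Gamma/\eta\ge1$ and $\ln(1+x)\le3x^{1/3}$. Therefore, (5) implies that
$$\mu_1+\langle Q\rangle\le C\Big(\frac{\mu_1^3\Gamma}{\eta}\Big)^{1/3}+C\Big(\frac{\sigma_1^6}{\Gamma^2\eta}\Big)^{1/3}.$$
We bound both terms by using (2). For the first term, $\mu_1^3\Gamma/\eta\le\mu_1^2\max\{\mu_1,\sigma_1^2/\eta\}\le2A^2B$. For the second term, we may assume that $\sigma_1>0$, and we consider two cases.

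*Case 1.* If $\eta\ge\mu_2$, then $\sigma_1^2/\eta\le4A$. Hence $\sigma_1^6/(\Gamma^2\eta)\le64A^3\le64A^2B$.

*Case 2.* If $\eta<\mu_2$, then $\sigma_1^2/\mu_2\le4A$. Hence
$$\frac{\sigma_1^6}{\Gamma^2\eta}\le\frac{\sigma_1^6}{\Gamma_0^2\eta}=\max\Big\{\mu_1^2\,\frac{\sigma_1^2}{\eta},\ \Big(\frac{\sigma_1^2}{\mu_2}\Big)^2\frac{\sigma^2}{\eta}\Big\}\le32A^2B.$$

This proves the first inequality in (6). For the second, if $\gamma\le2\mu_2$, then $\ell\le12\sigma_1^2/\eta+72\mu\le96B$. Otherwise, $\gamma=\eta/6$ and $\sigma^2/(2(\gamma-\mu_2))\le6\sigma^2/\eta\le12B$. In both cases, Proposition 2 gives $\langle W\rangle\le98B$. Finally,
$$J\le C\phi A^{2/3}B^{1/3}+CB=C\phi^{1/3}(\phi A)^{2/3}B^{1/3}+CB\le C\phi^{1/3}H.\qquad\square$$

Propositions 1 and 3 show that no policy has a worst case guarantee against the perfect hindsight cost of better order than the two-step policy.

Inequality (6) also gives a guarantee for any number of independent priority levels with holding cost rates between 1 and $\phi$. Merge the levels with rates at least $\phi^{3/5}$ into one group and the remaining levels into another, and apply the two-step policy to the groups. The hindsight cost is at least $\max\{\phi^{3/5}A,B\}$, and the policy costs at most $C\phi A^{2/3}B^{1/3}+C\phi^{3/5}B$. The ratio is at most $C\phi^{3/5}$.

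## 5 PROTECTING CAPACITY FROM THE HIGHEST PRIORITY JOBS

It seems natural to let the highest priority jobs take the earliest free capacity. Within the class of protection level policies, this restriction can be almost as costly as Proposition 3 permits.

**Proposition 4** *For all sufficiently large $\phi$, there is an instance with $c=6$ and bounded integer arrivals, together with integer protection levels $\hat\lambda$, such that*
$$J(\lambda)\ge\frac{\phi^{1/3}}{C(\ln\phi)^{2/3}}\,J(\hat\lambda)$$
*for all protection levels $\lambda$ with $\lambda_{1s}=0$ for every $s$. This remains true if $\lambda_{2s}$ varies from day to day according to a schedule fixed in advance.*

In the instance, priority 1 jobs form a steady stream with rare bursts. When $\lambda_{1s}=0$, a burst delays the stream, and the delay persists because the priority 2 bookings on more distant days do not respond to it. The levels $\hat\lambda$ keep a burst away from the capacity that the stream needs.

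**Proof** Let $n=\lceil(\phi\ln\phi)^{1/3}\rceil$, $m=n^2$ and $\nu=n^{-4}$. We let $d_{1t}=1+m$ with probability $\nu$, which we call a *burst*, and $d_{1t}=1$ otherwise. We let $d_{2t}=40m$ with probability
$$p=\frac{5-n^{-1}-n^{-2}}{40m}\le\frac1{8m},$$
which we call a *batch*, and $d_{2t}=0$ otherwise. We have $\eta=1/n$.

*The levels $\hat\lambda$.* Delete one unit of capacity and one priority 1 job from every day. The reduced instance has capacity 5, $\mu_1=n^{-2}$, $\sigma_1^2\le1$, $\mu_2\ge4$ and $\sigma_2^2\le200m$. Proposition 2 applies to it with $\rho=1$, $\gamma=1-n^{-2}$ and $\ell=80m$. It gives $K\le Cn^2\ln n$, $\langle Q\rangle\le C\ln n$ and $\langle W\rangle\le Cn^3$. In the original instance, we set
$$\hat\lambda_{1s}=\mathbf 1(s\ge2),\qquad\hat\lambda_{2s}=\mathbf 1(s\ge2)+\mathbf 1(s>K).$$
Every day then begins with at least one free unit, which a new priority 1 job takes. All other jobs are booked exactly as in the reduced instance. Therefore, $J(\hat\lambda)\le C(\phi\ln n+n^3)\le Cn^3$.

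*Levels with $\lambda_{1s}=0$.* It suffices to show that $J(\lambda)<\infty$ implies $\langle Q\rangle\ge n/16000$, since the cost ratio is then at least $\phi/(Cn^2)$. We may assume that $\langle Q\rangle\le n$.

Let $U_t$ be the free capacity on days $t,\dots,t+m-1$ at the beginning of day $t$. Let $f_t$ be the number of priority 2 jobs that arrive on day $t$ and are booked on these days. Let $R=\lfloor n^3/1000\rfloor$. For $t>R$, let $E_t$ be the event that no burst occurs on days $t-R,\dots,t-1$ and
$$\sum_{v=t-R}^{t-1}(f_v+I_v)\le\frac m{16},\qquad U_t\le\frac{17m}{16},\qquad\min_{t-R\le v\le t}U_v\ge\frac m2.\tag{7}$$
This event depends only on the arrivals before day $t$. Lemma 12 in Appendix D shows that the lower limit of the time average of $\mathbb P\{E_t\}$ is at least $1/2$.

Take an arrival history in $E_t$ and add a burst on one day $\tau\in\{t-R,\dots,t-1\}$. We mark the quantities in the modified history with primes. Let $a_v$ be the free capacity on day $v+m$ after the bookings of day $v$. Lemma 11 in Appendix D gives $a'_v\le a_v$. For $\tau\le v<t$, we have
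$$U_{v+1}\ge U_v-1-f_v-I_v+a_v,\qquad U'_{v+1}\le[U'_v-d'_{1v}]^++a_v.$$
The second inequality is where we use $\lambda_{1s}=0$.

Let $\Delta_v=U_v-U'_v$. If $U'_v\ge d'_{1v}$, then $\Delta_{v+1}\ge\Delta_v+d'_{1v}-1-f_v-I_v$. Otherwise, $U'_{v+1}\le6$ and $\Delta_{v+1}\ge m/2-6$ by (7). Since $\Delta_\tau=0$ and $d'_{1\tau}=m+1$, induction gives
$$\Delta_t\ge\frac m2-6-\sum_{v=\tau}^{t-1}(f_v+I_v).$$
By (7), $U'_t\le5m/8+6\le3m/4$. At least $m$ priority 1 jobs arrive on days $t,\dots,t+m-1$, so $Q'_{t+m-1}\ge m/4$ whatever the later arrivals are.

The modified history determines both $\tau$ and the original history. Its probability is $\nu/(1-\nu)$ times that of the original history. Therefore,
$$\mathbb P\{Q_{t+m-1}\ge m/4\}\ge R\nu\,\mathbb P\{E_t\}.$$
Averaging over time gives $\langle Q\rangle\ge mR\nu/8\ge n/16000$. $\square$

## 6 BINDING BOOKING HORIZONS

We now let the booking horizon have finite length $S$, and we allow rejections at penalties $\phi\beta$ and $\beta$ with $\beta\ge S$. Jobs that (1) does not book are rejected. A *retuned* protection level policy uses (1) with levels that may depend on the whole history before the current day's arrivals. This class contains both the periodic retuning and the day-dependent levels that Erdelyi and Topaloglu (2008) propose.

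A planner who treats all jobs as priority 2 jobs, and acts optimally for those costs, loses a factor of at most $\phi$. Retuned protection levels cannot guarantee a smaller factor.

**Proposition 5** *For all $\phi\ge1$ and $\epsilon>0$, there is an instance with a finite booking horizon and bounded integer arrivals in which every retuned protection level policy costs at least $\phi-\epsilon$ times the optimal average cost.*

**Proof** Fix an integer $c\ge2$ and let $m\to\infty$ through multiples of $c$. Let $S=m$, $\beta=m^{5/4}$ and $d_{1t}=c-1$. The priority 2 arrivals form a *small* batch of size $m$ with probability $p=m^{-3/2}$, form a *large* batch of size $cm-c+1$ with probability $q=m^{-8/5}$, and are zero otherwise.

*A good policy.* Book priority 1 jobs as early as possible. They always fit, since the last day of the horizon is empty at the beginning of each day. Reject a batch unless the system was empty at the beginning of the day.

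An accepted small batch is booked one job per day. This delays no priority 1 job, and the system is empty after $m$ days. An accepted large batch fills the horizon. The system then empties within $cm$ days, at a cost of at most $\phi c^2m^2$. A given day therefore begins with a nonempty system with probability at most $pm+qcm$. The average cost is at most
$$\phi(c-1)+\tfrac12pm(m+1)+q\phi c^2m^2+\beta(pm+qcm)^2=(1+o(1))\tfrac12\sqrt m.$$

*Retuned protection levels.* Let $\Lambda_t$ be the sum of the priority 2 protection levels on day $t$, and let $\theta_t=\mathbb P\{\Lambda_t>m^{9/10}\}$. At most $cm-\Lambda_t$ jobs of a large batch are accepted. The expected priority 2 penalty on day $t$ is therefore at least
$$\theta_t\,q\beta(m^{9/10}-c)=(1-o(1))\,\theta_t\,m^{11/20}.\tag{8}$$

Now suppose that $\Lambda_t\le m^{9/10}$ and a small batch arrives on day $t$. Afterwards, the first $m/c$ days of the horizon have at most $m^{9/10}$ free units. Indeed, either the batch fills these days completely, or it passes over each of them and leaves no more than the protection level free.

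For $m/c\le r<m$, days $t+1,\dots,t+r$ thus have at most $m^{9/10}+c(r+1)-m$ free units, and $(c-1)r$ priority 1 jobs arrive on them. At least $m-m^{9/10}-c-r$ of these jobs are rejected or remain in the system at the end of day $t+r$.

Charge a rejected priority 1 job $\phi$ per day for $m$ days, which is no more than its penalty. The priority 1 charges on days $t+1,\dots,t+m-1$ are then at least
$$\phi\sum_{r=m/c}^{m-1}[m-m^{9/10}-c-r]^+=(1-o(1))\tfrac12\phi(1-1/c)^2m^2.$$
We count only the small batches that are not followed by another within $m$ days, so that no charge is counted twice. Since $(1-p)^m\to1$, day $t$ contributes an expected amount of at least
$$(1-o(1))(1-\theta_t)\tfrac12\phi(1-1/c)^2\sqrt m.\tag{9}$$
For every value of $\theta_t$, the sum of (8) and (9) is at least $(1-o(1))\frac12\phi(1-1/c)^2\sqrt m$. The result follows by choosing $c$ and then $m$ large. $\square$

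## 7 CONCLUSIONS

For two priority levels with linear holding costs, divisible jobs and an unlimited booking horizon, the best possible guarantee against the perfect hindsight cost has order $\phi^{1/3}$, and protection levels with a single step attain it. A large gap to the hindsight bound may thus be no fault of the policy. On the other hand, fixing the highest priority protection levels at zero can cause a real loss of nearly this order, and a binding booking horizon can cause a loss of nearly $\phi$. Our examples use highly variable arrivals and our constants are not optimized, so the results do not conflict with the computational experience of Erdelyi and Topaloglu (2008).

Three questions remain open for the unlimited horizon. We do not know the worst case ratio between the best unrestricted protection levels and the optimal policy. We do not know whether the logarithm in Proposition 4 is necessary. With more than two priority levels, our results only place the worst case ratio to the hindsight cost between the orders $\phi^{1/3}$ and $\phi^{3/5}$.

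## A TECHNICAL APPENDIX: TIME AVERAGES

**Lemma 6** *If $\langle W\rangle<\infty$, then $\langle I\rangle=\eta$.*

**Proof** We have $\sum_{t\le T}\mathbb E\{I_t\}=\eta T+\mathbb E\{W_T\}$. Suppose that $\mathbb E\{W_T\}\ge\epsilon T$ for infinitely many $T$, where $0<\epsilon\le c$. Since $W_{t+1}\ge W_t-c$, each such $T$ satisfies $\sum_{t\le2T}\mathbb E\{W_t\}\ge\epsilon^2T^2/(4c)$. This contradicts $\langle W\rangle<\infty$. $\square$

The next lemma is the bound of Kingman (1962) in the form that we need.

**Lemma 7** *Let $X_t$ and $\xi_t$ be adapted to a filtration $\{\mathcal F_t\}$, with $X_0=0$ and $0\le X_t\le[X_{t-1}+\xi_t]^+$. If $\mathbb E\{\xi_t\mid\mathcal F_{t-1}\}\le-\delta<0$ and $\mathrm{Var}(\xi_t\mid\mathcal F_{t-1})\le v$, then $\langle X\rangle\le v/(2\delta)$.*

**Proof** Let $x=X_{t-1}+\xi_t-\mathbb E\{\xi_t\mid\mathcal F_{t-1}\}-\delta$. We have $X_t\le x^+$ and $(x^+)^2+2\delta x^+\le(x+\delta)^2$. Taking expectations gives $\mathbb E\{X_t^2\}+2\delta\,\mathbb E\{X_t\}\le\mathbb E\{X_{t-1}^2\}+v$. Summing over $t$ proves the result. $\square$

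## B TECHNICAL APPENDIX: SAMPLE PATHS OF THE TWO-STEP POLICY

We call the bookings on a day in excess of $c-\rho$ its *excess*. Among the days that have not been processed, the two-step policy always maintains two properties.

(P.1) If a day has any bookings, then every earlier day has at least $c-\rho$ bookings.

(P.2) If a day has positive excess, then every earlier day is full.

Property (P.1) holds because no job passes over a day with more than $\rho$ free units. Property (P.2) holds because excess is created only by priority 1 jobs, or by priority 2 jobs within the first $K$ days, and these jobs pass over only full days.

Let $\bar Z_t$ be the total excess after the bookings of day $t$, and let $Z_t$ be the total excess after day $t$ is processed. By (P.2), we have $Z_t=[\bar Z_t-\rho]^+$.

**Lemma 8** *Statement (S.1) holds.*

**Proof** Priority 1 jobs add at most $d_{1t}$ to the excess. If priority 2 jobs then add any excess, one of the first $K$ days was not full before they were booked. By (P.2), there is then no excess beyond the first $K$ days. Hence $\bar Z_t\le\max\{K\rho,Z_{t-1}+d_{1t}\}$. Lemma 7, with $X_t=[Z_t-K\rho]^+$ and $\xi_t=d_{1t}-\rho$, gives $\langle Z\rangle\le K\rho+\sigma_1^2/(2\gamma)$.

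At the beginning of day $t$, the first $s$ days have at least $s\rho-Z_{t-1}$ free units. The new priority 1 job in position $x\in[0,d_{1t}]$ therefore spends at most $1+(Z_{t-1}+x)/\rho$ days in the system. Integrating over $x$ and using the independence of $Z_{t-1}$ and $d_{1t}$, we obtain
$$\mu_1+\langle Q\rangle\le\mu_1+\frac{\mu_1\langle Z\rangle}{\rho}+\frac{\mu_1^2+\sigma_1^2}{2\rho}.$$
The result follows from $\rho\ge\max\{\mu_1,\gamma\}$. $\square$

**Lemma 9** *Statement (S.2) holds.*

**Proof** Say that the schedule has a *gap* if a day that is not full precedes a day with bookings. We show by induction that a gap after the bookings of day $t$ implies
$$\bar Z_t\ge\min\{K\rho,\ Y_{t-1}+d_t\},\tag{10}$$
and hence $Z_t\ge Y_t$.

If the first $K$ days are full, then (10) is immediate. Otherwise, let $u$ be the first day that is not full. It is among the first $K$ days, so all arrivals of day $t$ were booked no later than $u$. Because there is a gap, some day after $u$ already had bookings. Thus $t\ge2$, there was a gap after the bookings of day $t-1$, and $Z_{t-1}\ge Y_{t-1}$. By (P.1), each of the days $t,\dots,u$ already had at least $c-\rho$ bookings. It follows that $\bar Z_t=Z_{t-1}+d_t$, which proves (10).

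If $W_t>0$ and $I_t>0$, then there is a gap, and (P.1) and (P.2) give $\bar Z_t=\rho-I_t<K\rho$. By (10), $I_t\le\rho-Y_{t-1}-d_t$. $\square$

## C TECHNICAL APPENDIX: THE POTENTIAL FUNCTION

**Lemma 10** *Statement (S.3) holds.*

**Proof** Let $\kappa=\eta/(6\gamma)$ and define
$$\psi(x)=\min\big\{1,[(1+\kappa)e^{-x/\ell}-\kappa]^+\big\},\qquad g(x)=\int_x^\infty\psi(z)\,dz.$$
The function $\psi$ equals one for $x\le0$ and is at most $e^{-x/\ell}$ for $x\ge0$. It vanishes beyond $\ell\ln(1+1/\kappa)\le(K-1)\rho$. This gives all properties of $g$ except the expectation inequality.

Fix $z\ge0$. The derivative $g'=-\psi$ is Lipschitz. Since $\rho\le\ell/2$, almost every $x\ge z-\rho$ satisfies
$$g''(x)\le\frac{(1+\kappa)e^{-x/\ell}}{\ell}\le\frac{2(\psi(z)+\kappa)}{\ell}.$$
We also have $\mathbb E\{d_{1t}-\rho\}=-\gamma$ and $\mathbb E\{(d_{1t}-\rho)^2\}=\sigma_1^2+\gamma^2\le\gamma\ell$. Taylor's formula gives
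$$\mathbb E\{g(z+d_{1t}-\rho)\}\le g(z)+2\gamma\psi(z)+\gamma\kappa.$$
We apply this with $z=y+d_{2t}$. The independence of the two arrivals and the monotonicity of $\psi$ yield
$$\mathbb E\{g(y+d_t-\rho)\}\le\mathbb E\{g(y+d_{2t})\}+2\gamma\psi(y)+\gamma\kappa.\tag{11}$$

*Case 1.* If $\psi(y)\le\kappa$, then the right side of (11) is at most $g(y)+3\gamma\kappa=g(y)+\eta/2$.

*Case 2.* If $\psi(y)>\kappa$, then $\kappa<1$, so the second alternative in (4) holds. For $x\ge0$,
$$\psi(y+x)\ge(\psi(y)+\kappa)e^{-x/\ell}-\kappa\ge\psi(y)(1-2x/\ell).$$
Integrating over $0\le x\le\min\{d_{2t},\ell/2\}$ gives
$$g(y)-\mathbb E\{g(y+d_{2t})\}\ge\tfrac12\psi(y)\,\mathbb E\min\{d_{2t},\ell/2\}\ge2\gamma\psi(y).$$
The right side of (11) is therefore at most $g(y)+\gamma\kappa\le g(y)+\eta/2$. $\square$

## D TECHNICAL APPENDIX: LEMMAS 11 AND 12

**Lemma 11** *Under protection levels that are fixed in advance, increasing the arrivals never increases the free capacity on any day at any later time.*

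**Proof** Consider the bookings of one priority level on one day. Suppose that $r$ jobs remain when we reach a day with free capacity $x$ and protection level $\lambda$. The new free capacity is $\max\{x-r,\min\{x,\lambda\}\}$, which is nondecreasing in $x$ and nonincreasing in $r$. The number of jobs passed on is $[r-[x-\lambda]^+]^+$, which is nonincreasing in $x$ and nondecreasing in $r$. The result follows by induction over the booking horizon, the priority levels and time. $\square$

**Lemma 12** *In the instance of Proposition 4, assume that $J<\infty$, $\langle Q\rangle\le n$ and $n$ exceeds an absolute constant. Then $\langle\mathbf 1(E^c)\rangle\le1/2$, where $E_t^c$ is the complement of $E_t$.*

**Proof** For $m\le j<2m$, let $U_t^j$ be the free capacity on days $t,\dots,t+j-1$ at the beginning of day $t$, so that $U_t^m=U_t$. At least $j$ priority 1 jobs arrive on these days, and at most $U_t^j-f_t$ units are available to them there. Hence
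$$Q_{t+j-1}\ge[j-U_t^j+f_t]^+.\tag{12}$$
With probability at least $1-2m(p+\nu)\ge1/2$, independently of $U_t^j$, these days have no burst and no batch. In that case, at least $[U_t^j-j]^+$ units expire. By Lemma 6,
$$\langle[U^j-j]^+\rangle\le2j\eta\le4n.\tag{13}$$

We next bound $\langle f\rangle$. Let $\chi_t$ indicate a batch on day $t$. Let $\hat\chi_t$ indicate a batch on day $t$ and none on the next $m$ days. We have
$$f_t\le\chi_t[U_t^j-j]^++\chi_t[j-U_t^j+f_t]^+.$$
The last term is known at the end of day $t$, and the next $m$ days have no batch with probability at least $1/2$. Using (12),
$$\mathbb E\{f_t\}\le p\,\mathbb E\{[U_t^j-j]^+\}+2\,\mathbb E\{\hat\chi_tQ_{t+j-1}\}.$$
We average this inequality over $j=m,\dots,2m-1$ and over time. For each $u$, at most one of the $m$ consecutive indicators $\hat\chi_{u-j+1}$ equals one. Therefore,
$$\langle f\rangle\le4np+2\langle Q\rangle/m\le3/n.\tag{14}$$

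Finally, suppose that $U_v<m/2$ for some $v\in\{t-R,\dots,t\}$. Since $U_v^j\le U_v+6(j-m)$, inequality (12) gives $Q_{v+j-1}\ge m/4$ whenever $0\le j-m\le m/20$. It follows that $\sum_{u=t-R}^{t+2m}Q_u\ge m^2/80$.

We now apply Markov's inequality to the three conditions in (7) and add the probability of a burst. By (13) and (14),
$$\langle\mathbf 1(E^c)\rangle\le\frac{16R}{m}\cdot\frac4n+\frac{16}{m}\cdot4n+\frac{80(R+2m+1)\,n}{m^2}+R\nu\le0.144+\frac Cn.$$
This is at most $1/2$ for large $n$. $\square$
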